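# Unsupervised Learning From Incomplete Measurements With Universal Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

When no ground truth is available, a signal model has to be learned from measurements taken by several incomplete operators. Existing sensing theorems fix the model first and then discard a null set of operators that depends on it. Since the model is unknown, they certify no particular acquisition protocol. In this paper, we show that one explicit family of Fourier operators learns all low-dimensional algebraic models simultaneously. For models in $\mathbb R^n$ of dimension $k$ and degree $D$, such as unions of $D$ subspaces or ranges of generative networks, $G\le n$ operators need $m=\Theta\big(\frac nG(k+\log D)\big)$ measurements each, and no other operators do better. The signal distribution is then unique among all probability distributions and is stable in total variation, and every signal is exactly reconstructed under most of the operators. In contrast, masks on a fixed grid require at least $D^{\log_2(n/m)}$ operators. We also show that, for distributions with densities on the model, $m=k+1$ is the exact point at which the number of operators drops from linear to logarithmic in $D$.

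## 1 Introduction

A linear inverse problem asks for a signal $x\in\mathcal X\subset\mathbb R^n$ given $m<n$ measurements
$$y=Ax+\epsilon .$$
Solving it requires a model of the signals. In medical and scientific imaging, that model must often be inferred from the measurements themselves. One operator reveals nothing along its nullspace, so the usual remedy is to acquire each training signal with one of $G$ known operators $A_1,\dots,A_G$. No signal is seen twice. If the signals follow a distribution $\mu$ on $\mathcal X$, unlimited noiseless data provide only the measurement distributions $A_1\mu,\dots,A_G\mu$.

Tachella, Chen and Davies [1] proved the basic sensing theorem for this setting. For a fixed set $\mathcal X$ of box-counting dimension $k$, almost every choice of operators with $m>k+n/G$ satisfies
$$\mathcal X=\{v:\ A_gv\in A_g\mathcal X\text{ for all }g\}.\tag{1}$$
The exceptional operators depend on $\mathcal X$, so the theorem cannot tell us whether the operators of a given scanner are suitable. Classical sparse recovery has no such difficulty, since $2k$ consecutive Fourier samples determine every $k$-sparse vector. We ask for guarantees of that kind when the model is also unknown:

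**Q1. Universal Signal Recovery.** Are there fixed operators for which a reconstruction function can be learned from measurements, whatever the low-dimensional model?

**Q2. Universal Model Identification.** Are there fixed operators whose measurement distributions determine every distribution on every such model? How large must $m$ and $G$ be?

The answer involves the degree $D$ of the model as well as its dimension. For a piecewise linear model, $D$ is the number of pieces, which is typically exponential in $k$. A union of $D$ subspaces has about $Dnk$ free parameters, so counting parameters gives an exponential number of operators. We show that the true cost is logarithmic in $D$. Our contributions are:

- We prove that blocks of consecutive Fourier samples with distinct off-grid offsets answer **Q1** and **Q2** once $m\gtrsim(1+n/G)(k+\log D)$. Nothing is assumed to be random or generic.
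- We show that $m\gtrsim (n/G)(k+\log D)$ is necessary for any operators, and that masks on a fixed grid need exponentially more operators.
- We give $O(nk^2\log(nD))$ explicit operators with only $k+1$ measurements each that distinguish all distributions with densities on such models. With $k$ measurements, at least $D$ operators are needed.

### 1.1 Related Work

**Learning From Multiple Operators.** The theorem of [1] was extended to invariant models in [2], and the area is surveyed in [3]. AmbientGAN [4] identifies arbitrary distributions from infinitely many projections. Blind compressed sensing [5, 6] and high-rank matrix completion [7] treat unions of subspaces under genericity or rank conditions on the data.

**Discrete Tomography.** Universal guarantees for finitely supported distributions go back to Heppes [8]. In the plane, $G$ generic directions determine any $2^{\Omega(G/\log G)}$ points [9]. See [10, 11] for higher dimensions and [12] for Gaussian mixtures. These results concern families with finitely many parameters, whereas we allow arbitrary distributions on unknown sets of positive dimension. Our lower bounds use the classical cube construction from this literature [9, 10].

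**Algebraic Codes.** Our Fourier operators are the complex analogue of folded Reed–Solomon codes [13]. The closest earlier results are the following.

- Guruswami and Kopparty [14] showed that at most $k(n-1)/(m-k+1)$ such operators fail to be one-to-one on a $k$-dimensional *subspace*.
- The lossless expanders of [15, 16] are nearly one-to-one on any *finite set* of $D$ points over a finite field. With $m\approx\log D$ they use about $n\log D$ maps, whereas our bound in this regime is $O(n)$.
- Brakensiek et al. [17] obtain entropy inequalities for distributions whose *linear span* has dimension at most $m$.

From [15, 16] we take the idea of an auxiliary polynomial in correlated copies of the signal. The randomized construction of that polynomial in Lemma A.1 is, to our knowledge, new. The passage from near-injectivity to total variation follows the $\ell_1$ isometry of expanders [18].

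## 2 Signal Model Preliminaries

We write $A\mu$ for the push-forward of $\mu$ by $A$, and $\|\eta\|$ for the total variation norm of a signed measure $\eta$. A vector $x=(x_0,\dots,x_{n-1})$ is identified with the polynomial $x(z)=\sum_l x_lz^l$. The Zariski closure of a subset of $\mathbb R^n$ is the common zero set of the polynomials that vanish on it.

We measure the size of a model by its Hilbert function. This is the dimension $H_{\mathcal X}(h)$ of the space of polynomials of degree at most $h$, restricted to $\mathcal X$. For integers $k\ge0$ and $D\ge1$, our assumption is:

**A1.** The signal set $\mathcal X$ is closed and nonempty, and $H_{\mathcal X}(h)\le D\binom{h+k}{k}$ for all $h\ge 0$.

Throughout the paper,
$$K=k+\lceil\log_2D\rceil+1 .$$

An affine subspace of dimension at most $k$ satisfies **A1** with $D=1$. The bound passes to subsets and closures, and $D$ adds under unions. The usual models are covered:

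| Model | Admissible $D$ |
|---|---|
| Union of $N$ affine subspaces of dimension at most $k$ | $N$ |
| $k$-sparse signals in any dictionary with $p$ atoms | $\binom pk$ |
| ReLU generator on $\mathbb R^k$ with $L$ hidden layers of width $w$ | $(w+1)^{kL}$ |
| Polynomial generator on $\mathbb R^k$ of degree $p$ | $p^k$ |
| Irreducible complex variety of dimension $k$ | its degree |

The third row counts linear regions, as in [19]. The fourth follows from $\binom{ph+k}{k}\le p^k\binom{h+k}k$. The last is Chardin's bound [20].

## 3 Uniqueness With Any Operators?

We first explain why the existing framework cannot be made universal.

**Measurement sets are not enough.** Choose a nonzero $u_g$ in the nullspace of each $A_g$. The sets $\{u_1,\dots,u_G\}$ and $\{0,u_1,\dots,u_G\}$ have the same images under every operator. Thus (1) fails for some model with at most $G$ points, whatever the operators. Identification must also use how often each measurement occurs.

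**Dimension is not enough.** Given nonzero vectors $u_1,\dots,u_r$, rescale them so that their $2^r$ subset sums are distinct. Let $\mu_{\rm even}$ and $\mu_{\rm odd}$ be uniform on the sums with an even and an odd number of terms. Then
$$\mu_{\rm even}-\mu_{\rm odd}=2^{1-r}\,(\delta_0-\delta_{u_1})*\cdots*(\delta_0-\delta_{u_r}).\tag{2}$$
An operator that annihilates some $u_i$ cannot distinguish the two distributions. Taking $r=G$ shows that no finite family of operators identifies all models of dimension zero.

**A fixed grid is expensive.** The same construction applies to inpainting and to Cartesian Fourier masks.

**Proposition 3.1.** *Suppose that each operator keeps $m<n$ coordinates in one fixed basis of $\mathbb R^n$. If the operators distinguish all distributions with at most $D$ atoms, then $G\ge D^{\log_2(n/m)}$.*

*Proof.* Let $r=\lfloor\log_2D\rfloor+1$. By (2), applied to basis vectors, every set of at most $r$ coordinates must be kept in full by some operator. Hence $r\le m$ and $G\ge\binom nr/\binom mr\ge(n/m)^r$. ∎

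## 4 Uniqueness of All Low-Dimensional Models

We begin with a condition that any universal family must meet.

**Proposition 4.1.** *Let $A_1,\dots,A_G\in\mathbb R^{m\times n}$ with $m<n$. If*
$$m\le\frac{n}{2G}\big(k+\lfloor\log_2D\rfloor\big),$$
*then two distinct distributions on a common set satisfying **A1** have the same measurement distributions.*

*Proof.* Put $r=k+\lfloor\log_2D\rfloor$ and $b=\lfloor(n-1)/m\rfloor\ge n/(2m)$. Since $rb\ge G$, we can divide the operators into $r$ groups of size at most $b$. Group $i$ has fewer than $n$ rows in total, so its operators share a null vector $u_i\ne0$. Now apply (2). The subset sums lie in $2^{r-k}\le D$ translates of the span of $u_1,\dots,u_k$. ∎

To match this bound, we move the samples off the grid. Fix real offsets $\tau_1,\dots,\tau_G$ that are distinct modulo $1$, and define
$$A_gx=\Big(\sum_{l=0}^{n-1}x_l\,e^{-2\pi\mathrm i(\tau_g+j)l/n}\Big)_{j=0}^{m-1}.\tag{3}$$
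Each operator reads $m$ consecutive frequencies, which amounts to $2m$ real measurements. With $q=e^{-2\pi\mathrm i/n}$ and $t_g=e^{-2\pi\mathrm i\tau_g/n}$, it evaluates $x(z)$ at $t_g,t_gq,\dots,t_gq^{m-1}$. The $nG$ points $t_gq^j$, $0\le j<n$, are all distinct.

**Separating two signals.** If $x\ne x'$ and $A_gx=A_gx'$, we call $x'$ a *$g$-alias* of $x$. The polynomial $x-x'$ has fewer than $n$ zeros, so a given pair is confused by fewer than $n/m$ operators. However, $x$ may have a different alias under each operator, and a continuous model offers infinitely many candidates. Some signals can indeed have aliases under every operator. Our main theorem rests on showing that such signals are confined to a smaller algebraic set.

**Theorem 4.2.** *Let the operators be given by (3), with*
$$m\ge25K\qquad\text{and}\qquad m\ge200\,\frac nG\,K .$$
*Then the following hold for every signal set $\mathcal X$ satisfying **A1**.*

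1. *(Signal recovery.) There is a reconstruction function $f$, determined by the measurement sets $A_1\mathcal X,\dots,A_G\mathcal X$, such that every $x\in\mathcal X$ satisfies $f(A_gx,A_g)=x$ for all but at most $50nK/m$ of the operators.*
2. *(Model identification.) For every distribution $\mu$ on $\mathcal X$ and every distribution $\nu$ on $\mathbb R^n$,*
$$\|\mu-\nu\|\le\frac5G\sum_{g=1}^G\|A_g\mu-A_g\nu\| .\tag{4}$$
*In particular, $\mu$ is the only distribution on $\mathbb R^n$ with its measurement distributions.*

The proof is given in Appendix A. For $G\le8n$, the second condition on $m$ implies the first. Hence, unless the model class consists of single points, the theorem matches Proposition 4.1 up to an absolute constant in this range.

The competitor $\nu$ need not be low-dimensional. Moreover, with $m=25K$, the same $8n$ operators serve every model. For example, $m=O(k\log(ep/k))$ suffices for every distribution of $k$-sparse signals in every unknown dictionary with $p$ atoms. Likewise, $m=O(kL\log w)$ suffices for every ReLU generator, with a number of operators that does not grow with the number of weights.

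**Outliers and noisy data.** Suppose only that $\mu(\mathcal X)\ge1-\beta$, with $\beta<1$. Conditioning on $\mathcal X$ changes $\mu$ by at most $2\beta$ in norm, so (4) holds with an additional term $12\beta$. Uniqueness also persists under independent additive noise of known law with a nowhere vanishing characteristic function, because the noisy distributions then determine the clean ones [1, Proposition 4.3].

**Operators with $k+1$ measurements.** The condition $m\ge25K$ can be avoided for a slightly smaller class of distributions:

**A2.** The distribution is a finite mixture of distributions $\mu_i$ on $\mathbb R^n$. Each $\mu_i$ is concentrated on an irreducible complex variety $Z_i$ of dimension at most $k$ and gives no mass to its proper subvarieties. Moreover, $\sum_i\deg Z_i\le D$.

This includes arbitrary densities on $D$ subspaces, and ReLU generators whose latent code has a density. Let $t_1,\dots,t_G$ now be real numbers that are algebraically independent over $\mathbb Q$. Almost every choice qualifies. By the Lindemann–Weierstrass theorem, so does $t_g=e^{\sqrt{p_g}}$, where $p_g$ is the $g$th prime. Define
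$$B_gx=\big(x(t_g),\,x^{(1)}(t_g),\dots,x^{(k)}(t_g)\big)\in\mathbb R^{k+1},$$
where $x^{(a)}$ is the $a$th derivative of the polynomial $x$.

**Theorem 4.3.** *Let $1\le k<n-1$. If $G\ge24\,n(k+2)^2\ln(4nD)$, then $B_1,\dots,B_G$ distinguish all distributions satisfying **A2**. Any family of real operators with $m\le k$ that does so has $G\ge D$.*

The proof is also in Appendix A.

## 5 Algorithms

Theorem 4.2 supports both of the usual learning strategies in the limit of unlimited data.

### 5.1 Learn the Model and Reconstruct

AmbientGAN [4] and related methods look for a distribution $\nu$ with $A_g\nu=A_g\mu$ for all $g$. By (4), the only solution is $\nu=\mu$. An oversized generator therefore introduces no spurious exact solutions.

### 5.2 Learn to Reconstruct

The function $f$ in Theorem 4.2 is built by ranking candidate signals. Put $R=50nK/m$. Call a point of a set $Y$ *heavy in $Y$* if it has a $g$-alias in $Y$ for at least $R$ values of $g$.

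1. Let $Y_0$ be the Zariski closure of $\{v\in\mathbb R^n:\ A_gv\in A_g\mathcal X\text{ for at least }G/2\text{ values of }g\}$.
2. Let $Y_{i+1}$ be the Zariski closure of the set of points that are heavy in $Y_i$.
3. Let $\mathcal S_g=\bigcup_i\{x\in Y_i\setminus Y_{i+1}:\ x\text{ has no }g\text{-alias in }Y_i\}$.
4. Let $f(y,A_g)$ be the point of $\mathcal S_g$ with measurement $y$, or $0$ if there is none.

We will show that the sets $Y_i$ become empty after finitely many steps, and that the point in step 4 is unique.

## 6 Limitations

Our results concern identifiability. We give no sample complexity, efficient implementation or experiments, and the constants are not optimized. The bound (4) controls changes of probability mass, but not small displacements of the signals. Fourier blocks can be badly conditioned, so stability in a Euclidean sense would need further ideas.

Theorem 4.2 is proved for the operators (3), and we do not know whether generic matrices satisfy it. For $k<m<25K$, Theorem 4.3 leaves the optimal dependence on $k$ open.

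## 7 Conclusions

The operators for unsupervised learning can be fixed before anything is known about the model beyond bounds on its dimension and degree. The price of this universality is a factor $k+\log D$ in the term $n/G$ of the sensing bound, and this price is unavoidable. Shifted Fourier blocks attain it, while masks on a common grid need exponentially more operators.

## Appendix A: Proofs

### A.1 An auxiliary polynomial lemma

Both theorems use a lemma that turns aliases into zeros of a low-degree function.

Let $Y$ be a nonempty set and let $\varphi_1,\dots,\varphi_s$ be maps from $Y$ to the rational functions $\mathbb C(z)$. Call $(x,t)\in Y\times\mathbb C$ a *$j$-fork* if there is $x'\in Y$ such that:

- all the functions $\varphi_i(x)$ and $\varphi_i(x')$, $1\le i\le s$, are regular at $t$;
- $\varphi_j(x)-\varphi_j(x')$ has a finite order of vanishing $e\ge0$ at $t$, and $\varphi_i(x)-\varphi_i(x')$ has order greater than $e$ for every $i<j$.

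Let $U\subset\mathbb C[z]$ be a finite-dimensional space. For $S\subset\{1,\dots,s\}$, let $W_h(S)$ be the complex vector space of maps $P:Y\to\mathbb C(z)$ such that:

- $P$ is a polynomial of degree at most $h$ in $\varphi_1,\dots,\varphi_s$ with coefficients in $U$;
- $P(x)$ vanishes at $t$ whenever $(x,t)$ is a $j$-fork with $j\in S$.

**Lemma A.1.** *If $S$ contains each index independently with probability $1/3$, then*
$$\mathbb E\sum_{h\ge0}2^{-h}\dim W_h(S)\ \ge\ 2\dim U .$$

*Proof.* We construct spaces $V_h$ of maps on $Y$ in $s$ steps. Initially $V_h=U$ for all $h\ge0$, viewed as maps that do not depend on $x$. We keep $V_{-1}=0$. At step $j$, all the spaces are updated simultaneously:

- if $j\in S$, replace $V_h$ by its subspace of elements that vanish at all $j$-forks;
- if $j\notin S$, replace $V_h$ by $V_h+\varphi_jV_{h-1}$.

Multiplication by any $\varphi_i$ preserves zeros at forks, so at the end $V_h\subset W_h(S)$. Put $\Psi=\sum_h2^{-h}\dim V_h$. This is finite, and it starts at $2\dim U$. It suffices to show that no step decreases its expectation.

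Condition on the first $j-1$ steps. Let $\rho_h$ be the rank of the linear map that evaluates elements of $V_h$ at all $j$-forks, and put $\rho=\sum_h2^{-h}\rho_h$. If $j\in S$, then $\Psi$ decreases by exactly $\rho$.

For the other case, suppose that $P\in V_{h-1}$ and $\varphi_jP\in V_h$. Take a $j$-fork $(x,t)$, with $x'$ and $e$ as in the definition. We have
$$(\varphi_jP)(x)-(\varphi_jP)(x')=\varphi_j(x')\big(P(x)-P(x')\big)+P(x)\big(\varphi_j(x)-\varphi_j(x')\big).$$
Both $P$ and $\varphi_jP$ lie in the current spaces, so both are polynomials in $z,\varphi_1,\dots,\varphi_{j-1}$. Their differences between $x$ and $x'$ therefore have order greater than $e$ at $t$. The same must hold for the last term, so $P(x)$ vanishes at $t$.

Thus the kernel of the map $V_{h-1}\to(V_h+\varphi_jV_{h-1})/V_h$, $P\mapsto\varphi_jP$, lies in the kernel of evaluation at the $j$-forks. This gives
$$\dim(V_h+\varphi_jV_{h-1})\ge\dim V_h+\rho_{h-1}.$$
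Hence $\Psi$ increases by at least $\rho/2$ if $j\notin S$. Its expected change is at least $\frac23\cdot\frac\rho2-\frac13\rho=0$. ∎

We will also use the following estimate. Since $1-2^{-u}\ge u/2$ for $0\le u\le1$, any fixed set $I$ of indices satisfies
$$\mathbb E\,2^{-u|S\cap I|}=\Big(1-\frac{1-2^{-u}}3\Big)^{|I|}\le e^{-u|I|/6},\qquad0\le u\le1.\tag{5}$$

### A.2 Proof of Theorem 4.2

Let $s=\lceil m/2\rceil$ and
$$\varphi_j(x)=x(q^{j-1}z),\qquad j=1,\dots,s.$$
Let $R$ and $Y_0$ be as in Section 5.2, and note that $\mathcal X\subset Y_0$. Let $r_h$ be the dimension over $\mathbb C(z)$ of the span of the monomials of degree at most $h$ in the $\varphi_j$, viewed as maps on $Y_0$.

We first show that $Y_0$ inherits a complexity bound from $\mathcal X$.

**Lemma A.2.** $\displaystyle\sum_{h\ge0}2^{-h/2}r_h<8^K$.

*Proof.* Fix $1\le h\le20K$. Let $M$ be the complex span of the maps $z^aP$ on $Y_0$, where $0\le a<hn$ and $P$ is a monomial of degree at most $h$ in the $\varphi_j$. Then $\dim M\ge hn\,r_h$. Each element of $M$ has degree less than $2hn$ in $z$ and at most $h$ in $x$.

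We claim that restriction to $\mathcal X$ is one-to-one on $M$. Suppose that $Q\in M$ vanishes on $\mathcal X$, and that $A_gv\in A_g\mathcal X$ for at least $G/2$ values of $g$. For $0\le p\le m-s$, the value of $Q(v)$ at $t_gq^p$ depends only on $A_gv$. It is therefore zero for each of these $g$. So $Q(v)$ has at least
$$\frac G2(m-s+1)\ge\frac{mG}4\ge50nK>2hn$$
zeros, and $Q(v)=0$. The coefficients of $Q(v)$ are polynomials in $v$, so $Q$ vanishes on $Y_0$. This proves the claim.

It follows that $hn\,r_h\le2hn\,H_{\mathcal X}(h)$. Since $r_0=1$, we obtain
$$r_h\le2D\binom{h+k}k,\qquad0\le h\le20K.$$
In particular,
$$r_{20K}\le2^{K-k}\binom{20K+k}{k}\le\binom{21K}{K}\le(21e)^K\le64^K,$$
where the second inequality holds because $\binom{20K+i}{i}$ at least doubles as $i<K$ increases by one.

Products of spanning sets give $r_{h+h'}\le r_hr_{h'}$. Write $h=20Ka+b$ with $0\le b<20K$. Then
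$$\sum_h2^{-h/2}r_h\le\sum_{a\ge0}\big(2^{-10K}64^K\big)^a\cdot2D\sum_{b\ge0}2^{-b/2}\binom{b+k}k\le\frac{16}{15}\cdot\frac{2D}{(1-2^{-1/2})^{k+1}} .$$
The right side is at most $\frac{32}{15}(3.5)^K<8^K$. ∎

**Lemma A.3.** *If $Y\subset Y_0$ is a nonempty algebraic set, then the points that are heavy in $Y$ are not Zariski dense in $Y$.*

*Proof.* We first locate forks. Let $x'\in Y$ be a $g$-alias of $x\in Y$, and put $w=x-x'$. This nonzero polynomial has degree less than $n$ and vanishes at $t_g,\dots,t_gq^{m-1}$. So there is a least $\ell\ge m$ with $w(t_gq^\ell)\ne0$.

For $1\le j\le s$, put $t=t_gq^{\ell-j+1}$. The value of $\varphi_i(x)-\varphi_i(x')$ at $t$ is $w(t_gq^{\ell-j+i})$. This is zero for $i<j$ and nonzero for $i=j$, so $(x,t)$ is a $j$-fork.

Fix $x$, and fix one alias for each $g$ that has one. Different pairs $(g,j)$ then give different points $t$. Consequently, if $x$ is heavy and $P\in W_h(S)$, then $P(x)$ has at least $|S|R$ prescribed distinct zeros.

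Now suppose that the heavy points are Zariski dense. Take $U$ to be the polynomials of degree less than $n$. By density, an element of $W_h(S)$ is determined by its restriction to the heavy points. These restrictions span a space of dimension at most $r_h$ over $\mathbb C(z)$, so they are determined by their values at some $r_h$ or fewer heavy points. Each such value is a polynomial of degree less than $(h+1)n$. Therefore
$$\dim W_h(S)\le r_h\,n\,\big(h+1-|S|R/n\big)_+\le2n\,r_h\,2^{h/2}\,2^{-|S|R/(2n)},$$
where we used $u_+\le2^{(u+1)/2}$ for real $u$.

Since $R/(2n)=25K/m\le1$ and $s\ge m/2$, Lemma A.1, Lemma A.2 and (5) give
$$1\le\Big(\sum_h2^{-h/2}r_h\Big)\,\mathbb E\,2^{-25K|S|/m}<8^Ke^{-25K/12}.$$
This is impossible, because $\ln8<25/12$. ∎

*Proof of part 1.* By Lemma A.3, the algebraic sets $Y_0\supset Y_1\supset\cdots$ decrease strictly as long as they are nonempty. By the Hilbert basis theorem, they reach the empty set. The layers $Y_i\setminus Y_{i+1}$ thus form a finite partition of $Y_0$.

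The operator $A_g$ is one-to-one on $\mathcal S_g$. Indeed, take two points of $\mathcal S_g$ in layers $i\le i'$. Both lie in $Y_i$, where the first has no $g$-alias. So $f$ is well defined. The sets $\mathcal S_g$ and the maps $f(\cdot,A_g)$ are semialgebraic by the Tarski–Seidenberg theorem, and hence Borel.

A point of $Y_i\setminus Y_{i+1}$ is not heavy in $Y_i$. Therefore
$$\#\{g:\ x\notin\mathcal S_g\}<R\qquad\text{for every }x\in Y_0.\tag{6}$$
Since $\mathcal X\subset Y_0$, part 1 follows. ∎

*Proof of part 2.* Let $\varepsilon=\frac1G\sum_g\|A_g\mu-A_g\nu\|$. Write $\mu-\nu=\eta_1+\eta_2$, where $\eta_1$ is the restriction to $Y_0$.

A point $v$ outside $Y_0$ has $A_gv\notin A_g\mathcal X$ for more than $G/2$ values of $g$. The sets $A_g\mathcal X$ are $\sigma$-compact and have full measure under $A_g\mu$. Hence
$$\|\eta_2\|=\nu(Y_0^c)\le\frac2G\sum_g(A_g\nu)\big((A_g\mathcal X)^c\big)\le\varepsilon .$$

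Push-forward by $A_g$ preserves the norm of measures on $\mathcal S_g$, and it never increases the norm. So
$$\|A_g\eta_1\|\ge\|\eta_1\|-2|\eta_1|(\mathcal S_g^c).$$
Averaging over $g$, and using (6) and $R\le G/4$, we get
$$\tfrac12\|\eta_1\|\le\frac1G\sum_g\|A_g\eta_1\|\le\varepsilon+\|\eta_2\|\le2\varepsilon .$$
Thus $\|\mu-\nu\|\le4\varepsilon+\varepsilon$. ∎

### A.3 Proof of Theorem 4.3

**Necessity.** Let $m\le k$. Enlarging row spaces only adds information, so we may assume that each $A_g$ has $k$ independent rows. Choose a $k$-dimensional subspace $E$ on which every $A_g$ is invertible, and $G+1$ distinct translates $c_i+E$. Let $u_{gi}\in E$ satisfy $A_gu_{gi}=A_gc_i$.

Finitely supported signed measures on $E$ form an integral domain under convolution. The $G$ equations $\sum_i\delta_{u_{gi}}*\eta_i=0$ in $G+1$ unknowns therefore have a nonzero solution in this ring. Let $\gamma$ be a nondegenerate Gaussian on $E$. Then $\eta=\sum_i\delta_{c_i}*\eta_i*\gamma$ is nonzero, and $A_g\eta=0$ for all $g$.

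The positive and negative parts of $\eta$ have equal mass. After normalization, they are indistinguishable distributions that satisfy **A2** whenever $D\ge G+1$.

**Sufficiency.** Suppose that two distinct distributions satisfying **A2** have the same measurements. Write their difference as $\eta=\sum_i\eta_i$, where the $\eta_i$ are nonzero, lie on distinct irreducible varieties $Z_i$, and vanish on proper subvarieties. The total degree is at most $2D$. Let $Z=\bigcup_iZ_i$ and $\kappa=\dim Z\le k$.

Fix a countable algebraically closed field $F\subset\mathbb C$ that contains the $t_g$ and over which all the $Z_i$ are defined. For each $Z_i$ of dimension $\kappa$, let $Y^i$ be its set of generic points, meaning those whose coordinates have transcendence degree $\kappa$ over $F$. Put $Y=\bigcup_iY^i$. We use three standard facts:

- The automorphisms of $\mathbb C$ over $F$ act transitively on each $Y^i$.
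- A derivation of $\mathbb C$ can take any prescribed values on algebraically independent numbers.
- For $x\in\mathbb C^n$, the space $T_x=\{\partial x:\ \partial\text{ a derivation of }\mathbb C\text{ vanishing on }F\}$ has dimension equal to the transcendence degree of $F(x)$ over $F$.

Derivations act on vectors coordinatewise, and on polynomials in $z$ through their coefficients.

*Step 1: every $x\in Y$ has a $B_g$-alias in $Z$, for every $g$.* If some point of $Y^i$ has none, then by transitivity no point of $Y^i$ has one. For a Borel set $C\subset Y^i\cap\mathbb R^n$, the injective image $B_gC$ is then Borel, and $Z\cap B_g^{-1}(B_gC)=C$. So $\eta(C)=(B_g\eta)(B_gC)=0$.

The set $Y^i$ meets no other $Z_l$, and $Z_i\setminus Y^i$ is a countable union of proper subvarieties. Hence $\eta_i=0$, a contradiction.

*Step 2: forks.* For $x\in Y$, take a basis $b_1,\dots,b_\kappa$ of $T_x$, viewed as polynomials. Using Wronskians in $z$, define
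$$L_xw=\frac{\operatorname{Wr}(b_1,\dots,b_\kappa,w)}{\operatorname{Wr}(b_1,\dots,b_\kappa)} .$$
This is the monic differential operator of order $\kappa$ that annihilates $T_x$. It is the identity if $\kappa=0$.

Call $g$ *regular for $Y^i$* if the denominator does not vanish at $t_g$ for $x\in Y^i$. By transitivity, this does not depend on $x$. The denominator is a nonzero polynomial of degree at most $\kappa n$, so at least $G-\kappa n$ indices are regular.

Choose derivations $\partial_1,\dots,\partial_G$ of $\mathbb C$ with $\partial_gt_g=1$ and $\partial_lt_g=0$ for $l\ne g$. Set
$$\varphi_g(x)=L_x(\partial_gx).$$
We claim that $(x,t_g)$ is a $g$-fork whenever $x\in Y^i$ and $g$ is regular for $Y^i$.

Let $x'\in Z$ be a $B_g$-alias of $x$, and put $t=t_g$. Then $w=x-x'=(z-t)^ep(z)$, with $e\ge\kappa+1$ and $p(t)\ne0$. Every derivation $\partial$ satisfies
$$\partial w=-e\,(\partial t)(z-t)^{e-1}p+(z-t)^e\,\partial p.\tag{7}$$

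Each $b_a$ is the image of $x$ under a derivation that vanishes on $F$. Let $\tilde b_a$ be the image of $x'$ under the same derivation. By (7), $\tilde b_a\equiv b_a$ modulo $(z-t)^e$, so the Wronskian of the $\tilde b_a$ is also nonzero at $t$. Hence $\dim T_{x'}\ge\kappa$. This means that $x'\in Y$ and that the $\tilde b_a$ are a basis of $T_{x'}$. It also shows that the coefficients of $L_x$ and $L_{x'}$ are regular at $t$ and agree modulo $(z-t)^{e-\kappa}$.

Now write
$$\varphi_l(x)-\varphi_l(x')=L_x(\partial_lw)+(L_x-L_{x'})(\partial_lx').$$
For $l\ne g$, both terms have order at least $e-\kappa$ at $t$, by (7). For $l=g$, the polynomial $\partial_gw$ has order exactly $e-1\ge\kappa$. Since $L_x$ is monic, the first term then has order exactly $e-\kappa-1$, and so does the sum. This proves the claim.

*Step 3: degrees.* Fix $Y^i$, and choose $\kappa$ coordinates that are algebraically independent on it. Every other coordinate $x_l$ is tied to these by an irreducible equation $Q_l=0$ over $F$ of degree at most $2D$. The partial derivative $c_l=\partial Q_l/\partial x_l$ is nonzero on $Y^i$.

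Apply derivations to the equations $Q_l(x)=0$. We obtain a basis of $T_x$, and a representative of $\partial_gx$ modulo $T_x$, of the following form. The entries in the chosen coordinates are $0$ or $1$. Every other entry $l$ is a polynomial in $x$ of degree at most $2D$, divided by $c_l$.

Every minor of the matrix with these columns, multiplied by $\prod_lc_l$, is thus a polynomial of degree at most $2nD$. The Cauchy–Binet formula then gives
$$\varphi_g(x)=N_g(x,z)/J(x,z)\qquad\text{on }Y^i .$$
Here $J$ does not depend on $g$. Both $N_g$ and $J$ have degree at most $2nD$ in $x$ and at most $d=(\kappa+1)n$ in $z$.

*Step 4: counting.* Apply Lemma A.1 with $U=\mathbb C$. Let $a_i$ be the number of indices in $S$ that are regular for $Y^i$.

For $P\in W_h(S)$, the function $J^hP$ on $Y^i$ is a polynomial of degree at most $2nDh$ in $x$ and at most $hd$ in $z$. By Step 2, it vanishes identically if $a_i>hd$. Chardin's bound, stated in Section 2, gives
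$$\dim W_h(S)\le\sum_i\mathbf 1[a_i\le hd]\,\deg Z_i\,(2nDh+1)^\kappa(hd+1).$$

We have $\mathbf 1[a_i\le hd]\le2^{h/2-a_i/(2d)}$ and $\sum_h2^{-h/2}(h+1)^{\kappa+1}\le(\kappa+1)!\,4^{\kappa+2}$. Together with (5) and $\kappa+1\le n$, these yield
$$2\le2D\,(2nD)^\kappa\,d\,(\kappa+1)!\,4^{\kappa+2}\,e^{-(G-\kappa n)/(12d)}\le(4nD)^{2\kappa+4}\,e^{-(G-\kappa n)/(12d)} .$$
Therefore
$$G<\kappa n+24\,n(\kappa+1)(\kappa+2)\ln(4nD)\le24\,n(k+2)^2\ln(4nD),$$
which contradicts the hypothesis. ∎
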